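# Adjusted least squares fitting of hypersurfaces via imaginary noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider adjusted least squares fitting of an algebraic hypersurface to points observed with Gaussian errors. Usevich and Markovsky proved that this fit is invariant under orthogonal transformations, scalings and translations, for suitable sets of monomials. We give a short, self-contained proof of their result. The adjusted cost function and the Bombieri norm are both written as averages over one complex Gaussian vector, after which all the invariance statements follow from a single substitution. The same representation gives their two other theorems, on the coefficients of the adjusted matrix and on existence of the estimator.

## 1. Introduction

Let $\phi_1,\ldots,\phi_m$ be linearly independent real polynomials on $\mathbb R^q$. Every nonzero $\theta\in\mathbb R^m$ determines an *algebraic hypersurface*, namely the zero set of

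$$R_\theta(d):=\theta_1\phi_1(d)+\cdots+\theta_m\phi_m(d).$$

The task is to choose $\theta$ so that the hypersurface passes close to given points $\mathcal D=\{d^{(1)},\ldots,d^{(N)}\}$. The *ordinary least squares* (OLS) estimator minimizes $\sum_k R_\theta(d^{(k)})^2$ over $\|\theta\|=1$. If the points carry Gaussian errors, this sum is a biased estimate of its noise-free value. The *adjusted least squares* (ALS) estimators use an unbiased estimate instead.

ALS fitting was introduced for quadrics by Kukush, Markovsky and Van Huffel [1], and its invariance in that case was established in [2]; see also [3] for pairs of lines. Higher degrees were treated by Shklyar [4] and Markovsky [5, Ch. 6]. Usevich and Markovsky [6] proved the invariance properties for general degree [6, Theorems 5 and 6]. They also obtained a formula for the adjusted matrix [6, Theorem 3] and a condition for existence of the estimator [6, Theorem 4]. More recently, the bias correction has been expressed through moment tensors in [7]. In a different estimation problem, [8, §A.3] expresses it through the heat operator and uses the fact that this operator commutes with orthogonal maps.

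The only proof of the general invariance result known to us is that of [6]. It handles the three kinds of transformation one at a time, passing to homogeneous coordinates for translations. It also imports two facts: a transformation rule for the deconvolution of polynomials, and the orthogonal invariance of the Bombieri norm.

**Contribution of the paper.** We give a simpler proof of the invariance result, at full strength (Theorem 3 below). For isotropic errors of variance $\sigma^2$, the ALS cost function is

$$\sum_{k=1}^N \mathbf E\,R_\theta\big(d^{(k)}+i\sigma Y\big)^2,\qquad Y\sim\mathcal N(0,I),$$

that is, the mean OLS cost after *imaginary* noise has been added to the data. The Bombieri norm is a Gaussian average too, and one elementary integral proves both formulas. The two imported facts are thereby replaced by the rotational symmetry of a standard Gaussian vector, and the three transformations are treated together. We also reprove Theorems 3 and 4 of [6], without the auxiliary lemmas on Hermite polynomials and without the argument with principal minors. This covers every theorem proved in [6]. No result of the cited papers is assumed.

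The two Gaussian representations are not new. Removing bias with imaginary noise is a device from measurement error models, due to Stefanski [9] and developed in [10]. The corresponding formula for Hermite polynomials is classical, see [11]. The integral for the norm goes back to Bargmann [12]; see [13] for the Bombieri norm. As in [2, 6], we compare two fitting problems by composing the polynomial with the transformation. Our contribution is to combine these devices into one short argument.

Section 2 defines the estimators and proves the only lemma that we need. Section 3 deals with computation and existence. Section 4 contains the invariance theorem and does not depend on Section 3. Section 5 gives two examples.

## 2. Notation and background

### 2.1. Multidegrees and polynomials

For $\alpha,\nu\in\mathbb Z_+^q$ we write

$$d^\alpha=\prod_j d_j^{\alpha_j},\qquad \alpha!=\prod_j\alpha_j!,\qquad \binom\alpha\nu=\prod_j\binom{\alpha_j}{\nu_j},\qquad |\alpha|_s=\alpha_1+\cdots+\alpha_s,$$

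and $|\alpha|=|\alpha|_q$. Inequalities between multidegrees are componentwise. Following [6], we put

$$\triangle^{(q,\ell)}=\{\alpha:|\alpha|=\ell\},\qquad \blacktriangle^{(q,\ell)}=\{\alpha:|\alpha|\le\ell\}.$$

We identify $\theta$ with the element $R=R_\theta$ of $V:=\operatorname{span}(\phi_1,\ldots,\phi_m)$. The homogeneous part of $R$ of degree $\ell$ is denoted by $R_{[\ell]}$. If the basis consists of the monomials $d^\alpha$ with $\alpha$ in a finite set $\mathfrak A$, we write $V=V_{\mathfrak A}$. The *Bombieri norm* of $R=\sum_\alpha\theta_\alpha d^\alpha$ is given by

$$\|R\|_B^2=\sum_\alpha\frac{\alpha!}{|\alpha|!}\,\theta_\alpha^2 .$$

### 2.2. The estimators

Let the error covariance be $\sigma^2\Sigma_0$, where $\sigma\ge0$ and $\Sigma_0=LL^\top$ for a possibly singular $L\in\mathbb R^{q\times q}$. Throughout, $X,Y\sim\mathcal N(0,I_q)$ are independent auxiliary vectors. Expectations refer only to these vectors; the data are fixed.

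**Definition 1** (See [2, 6]). The *deconvolution* of a real polynomial $f$ is the polynomial $f^{\sigma}$ such that $\mathbf E f^{\sigma}(a+\sigma LX)=f(a)$ for all $a\in\mathbb R^q$.

Lemma 1 below shows that $f^\sigma$ exists, is unique, and depends linearly on $f$. The *adjusted matrix* and the *adjusted cost function* are

$$\big(\Psi_\sigma(\mathcal D)\big)_{j,l}=\sum_{k=1}^N(\phi_j\phi_l)^{\sigma}(d^{(k)}),\qquad Q_\sigma(R_\theta,\mathcal D)=\theta^\top\Psi_\sigma(\mathcal D)\,\theta .$$

The ALS estimator for known variance, $\widehat\theta_{\mathrm{als},\sigma}$, solves the problem

$$\text{minimize } Q_\sigma(R,\mathcal D)\quad\text{over } R\in V,\ \|R\|=1. \tag{1}$$

The case $\sigma=0$ is the OLS estimator $\widehat\theta_{\mathrm{ols}}$.

For unknown variance, one takes $\sigma\ge0$ with

$$\lambda_{\min}\big(\Psi_\sigma(\mathcal D)\big)=0, \tag{2}$$

and $\widehat\theta_{\mathrm{als}}$ is a unit vector in the kernel of $\Psi_\sigma(\mathcal D)$. A positive semidefinite form vanishes exactly on its kernel. Hence, up to normalization, this problem asks for $\sigma\ge0$ and a nonzero $R\in V$ such that

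$$Q_\sigma(\,\cdot\,,\mathcal D)\ge0\ \text{ on } V,\qquad Q_\sigma(R,\mathcal D)=0. \tag{3}$$

### 2.3. Gaussian representations

Put $W=X+iY$.

**Lemma 1.** *Every real polynomial $f$ has exactly one deconvolution, and*

$$f^{\sigma}(d)=\mathbf E f(d+i\sigma LY), \tag{4}$$

$$\|f\|_B^2=\sum_{\ell}\frac{\mathbf E\,|f_{[\ell]}(W)|^2}{2^\ell\,\ell!}. \tag{5}$$

*Proof.* The coordinates $W_j$ are independent. The argument of $W_j$ is uniform and independent of $|W_j|$, and $|W_j|^2/2$ is exponential with mean $1$. Therefore

$$\mathbf E\,W^\alpha\overline W^{\beta}=\begin{cases}2^{|\alpha|}\alpha!,&\alpha=\beta,\\ 0,&\alpha\ne\beta.\end{cases} \tag{6}$$

Expanding $|f_{[\ell]}(W)|^2$ gives (5).

Let $g$ be the right-hand side of (4). It is a real polynomial, since $-Y$ and $Y$ have the same distribution. By (6) with $\beta=0$, the mean of a polynomial in $W$ is its constant term. Thus

$$\mathbf E\,g(a+\sigma LX)=\mathbf E f(a+\sigma LW)=f(a).$$

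Finally, the linear map $p\mapsto\mathbf E\,p(\,\cdot+\sigma LX)$ leaves the highest homogeneous part of a polynomial unchanged. It is therefore injective, which gives uniqueness. $\square$

Applying (4) to $f=R^2$, we obtain

$$Q_\sigma(R,\mathcal D)=\sum_{k=1}^N\mathbf E\big[R(d^{(k)}+i\sigma LY)^2\big]. \tag{7}$$

## 3. Computation of the adjusted matrix and existence of solutions

In Theorems 1 and 2, $V=V_{\mathfrak A}$ and $\Sigma_0=L=J_s:=\operatorname{diag}(I_s,0)$, as in [6, §3]. Thus only the first $s$ coordinates are noisy.

### 3.1. Shifts of the moment array

The homogeneous Hermite polynomials $h_n(\sigma,z)=\sum_{a+b=n}\mathrm H_{[a,b]}\sigma^az^b$ are defined by

$$h_0=1,\qquad h_1=z,\qquad h_n=zh_{n-1}-(n-1)\sigma^2h_{n-2}.$$

The *moment array* and the *adjusted moment array* are

$$\mathrm M_\alpha=\sum_k (d^{(k)})^\alpha,\qquad \mathrm M^{(\sigma,s)}_\alpha=\sum_k\ \prod_{j\le s}h_{\alpha_j}(\sigma,d_j^{(k)})\prod_{j>s}(d_j^{(k)})^{\alpha_j}.$$

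The *Hermite $\nu$-shift* $S_\nu(\mathrm M)$ has the entry $\mathrm M_{\alpha-\nu}\prod_j\mathrm H_{[\nu_j,\alpha_j-\nu_j]}$ at each $\alpha\ge\nu$, and zeros elsewhere.

**Theorem 1** ([6, Lemma 5 and Theorem 3]). *The adjusted matrix is the quasi-Hankel matrix $\big[\mathrm M^{(\sigma,s)}_{\alpha+\alpha'}\big]_{\alpha,\alpha'\in\mathfrak A}$, and*

$$\mathrm M^{(\sigma,s)}=\sum_{r\ge0}\sigma^{2r}\sum_{\beta\in\triangle^{(s,r)}\times\{0\}}S_{2\beta}(\mathrm M).$$

*Proof.* Integration by parts gives $\mathbf E[Y_1p(Y_1)]=\mathbf E\,p'(Y_1)$ for every polynomial $p$. Taking $p(y)=(z+i\sigma y)^{n-1}$ shows that $\mathbf E(z+i\sigma Y_1)^n$ obeys the Hermite recursion. The initial values agree, so

$$h_n(\sigma,z)=\mathbf E(z+i\sigma Y_1)^n,\qquad \mathrm H_{[a,b]}=\binom{a+b}{a}\mathbf E(iY_1)^a.$$

By independence and the binomial theorem,

$$\mathrm M_\alpha^{(\sigma,s)}=\sum_k\mathbf E(d^{(k)}+i\sigma J_sY)^\alpha=\sum_{\nu\le\alpha}\sigma^{|\nu|}\binom\alpha\nu\,\mathbf E\big[(iJ_sY)^\nu\big]\,\mathrm M_{\alpha-\nu}.$$

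The first equality and (4) identify the entries of $\Psi_\sigma(\mathcal D)$. In the last sum, a term vanishes unless $\nu=2\beta$ with $\beta\in\mathbb Z_+^s\times\{0\}$, and then it equals $\sigma^{2|\beta|}S_{2\beta}(\mathrm M)_\alpha$. $\square$

### 3.2. Existence of the estimator for unknown variance

**Theorem 2** ([6, Theorem 4]). *If $|\alpha|_s$ is odd for some $\alpha\in\mathfrak A$, then (2) has a solution $\sigma\ge0$ for every $\mathcal D$.*

*Proof.* Split the vectors after the $s$-th coordinate: $\alpha=(\beta,\gamma)$, $d^{(k)}=(u_k,v_k)$ and $Y=(Y',Y'')$. By (7),

$$Q_\sigma(d^\alpha,\mathcal D)=\sum_k v_k^{2\gamma}\ \mathbf E(u_k+i\sigma Y')^{2\beta}.$$

Each weight $v_k^{2\gamma}$ is nonnegative. Each expectation is a real polynomial in $\sigma$ with leading coefficient $(-1)^{|\beta|}\,\mathbf E(Y')^{2\beta}<0$. So for large $\sigma$ the sum is nonpositive, and $\lambda_{\min}(\Psi_\sigma(\mathcal D))\le0$. On the other hand, $Q_0$ is a sum of squares, so $\lambda_{\min}(\Psi_0(\mathcal D))\ge0$. The smallest eigenvalue is continuous in $\sigma$, and hence vanishes somewhere. $\square$

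**Note 1.** For $s<q$, all the weights $v_k^{2\gamma}$ may be zero. This case is not discussed in [6], where the leading coefficient is written without the factor $\sum_kv_k^{2\gamma}$. The non-strict inequality above covers it.

**Note 2.** If $\Sigma_0$ is positive definite, the conclusion holds for any $V$ that contains a polynomial $R$ of odd degree $\ell$. Indeed, by (7), the leading coefficient of $Q_\sigma(R,\mathcal D)$ in $\sigma$ is $-N\,\mathbf E[R_{[\ell]}(LY)^2]<0$.

## 4. Invariance of the estimators

### 4.1. Definition and summary

Since solutions need not be unique, invariance is defined for sets of solutions.

**Definition 2** (See [2, 6]). Let $T$ be an invertible affine map. A fitting problem is *$T$-invariant* for $\mathcal D$ if the zero sets of its solutions for $T(\mathcal D)$ are exactly the images under $T$ of the zero sets of its solutions for $\mathcal D$.

Table 1 lists the sets $\mathfrak A$ for which invariance is proved.

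| Transformation | $\widehat\theta_{\mathrm{ols}}$, $\widehat\theta_{\mathrm{als},\sigma}$ (Bombieri norm) | $\widehat\theta_{\mathrm{als}}$ (any norm) |
|---|---|---|
| Orthogonal | unions of sets $\triangle^{(q,\ell)}$ | unions of sets $\triangle^{(q,\ell)}$ |
| Uniform scaling | not claimed | all $\mathfrak A$ |
| Translation | not claimed | $\blacktriangle^{(q,\ell)}$ |

*Table 1. Sufficient conditions for invariance, as in [6].*

### 4.2. Rotation, scaling and translation invariance

**Theorem 3** ([6, Theorems 5 and 6]). *Let $\Sigma_0=I$ and $V=V_{\mathfrak A}$, and let $\mathcal D$ be arbitrary. Problem (3), normalized by any norm, is $T$-invariant in each of the following cases:*

1. *$T$ is orthogonal and $\mathfrak A=\triangle^{(q,\ell_1)}\cup\cdots\cup\triangle^{(q,\ell_M)}$;*
2. *$T$ is a uniform scaling by a nonzero factor and $\mathfrak A$ is arbitrary;*
3. *$T$ is a translation and $\mathfrak A=\blacktriangle^{(q,\ell)}$.*

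*In case 1, problem (1) with the Bombieri norm is also $T$-invariant for every $\sigma\ge0$. In particular, so is the OLS problem.*

*Proof.* In each case $R\circ T\in V$ for $R\in V$: a linear substitution preserves homogeneity and degree, a scaling multiplies each monomial by a constant, and a translation does not raise the degree. The linear map $R\mapsto R\circ T$ is injective, and hence a bijection of $V$. The zero set of $R$ is the image under $T$ of the zero set of $R\circ T$. It remains to show that this bijection matches the solutions.

Write $T(d)=\rho Ud+b$, with $\rho>0$ and $U$ orthogonal. Then

$$T(d+i\sigma Y)=T(d)+i\rho\sigma\,UY,$$

and $UY$ has the same distribution as $Y$. So (7), with $L=I$, gives

$$Q_\sigma(R\circ T,\mathcal D)=Q_{\rho\sigma}(R,T(\mathcal D))\qquad\text{for all }R\in V,\ \sigma\ge0. \tag{8}$$

Thus $(R\circ T,\sigma)$ satisfies (3) for $\mathcal D$ if and only if $(R,\rho\sigma)$ satisfies (3) for $T(\mathcal D)$. Normalization does not change zero sets, so the first assertion follows.

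In case 1 we have $T=U$ and $\rho=1$. Moreover, $(R\circ U)_{[\ell]}(W)=R_{[\ell]}(UW)$, and $UW$ has the same distribution as $W$. By (5), $\|R\circ U\|_B=\|R\|_B$. The bijection therefore preserves the constraint in (1) and, by (8), the cost. Hence it matches the minimizers. $\square$

**Note 3.** For problem (3), the proof applies to any $V$, any $\Sigma_0$ and any invertible $T(d)=Kd+b$ such that

$$V\circ T\subseteq V\qquad\text{and}\qquad K\Sigma_0K^\top=\rho^2\Sigma_0\ \text{ for some }\rho>0.$$

Indeed, $KLY$ and $\rho LY$ then have the same distribution, so (8) still holds. In particular, translation invariance holds for every $\Sigma_0$ and every lower set $\mathfrak A$, that is, a set containing all $\beta\le\alpha$ together with $\alpha$.

## 5. Examples

**Example 1** (Spheres). Let $\Sigma_0=I$ and $V=\operatorname{span}(1,d_1,\ldots,d_q,\ d_1^2+\cdots+d_q^2)$. For $q\ge2$ this space is not spanned by monomials. However, it contains a polynomial of odd degree and is preserved by every similarity transformation. By Notes 2 and 3, $\widehat\theta_{\mathrm{als}}$ exists for all data and is invariant under all similarities.

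**Example 2** (Even degrees). The parity assumption cannot be removed from Theorem 2. Take $q=s=1$, $\mathfrak A=\{2\}$ and $\mathcal D=\{-1,0,1,4\}$. Then

$$\Psi_\sigma(\mathcal D)=\sum_k\mathbf E(d^{(k)}+i\sigma Y)^4=258-108\sigma^2+12\sigma^4=12\big(\sigma^2-\tfrac92\big)^2+15,$$

so (2) has no solution.

## 6. Conclusions

We derived the theorems of Usevich and Markovsky from the moments (6) of a complex Gaussian vector. Invariance of the estimators comes from the rotational symmetry of that vector. The formula for the adjusted moments is a binomial expansion, and the existence condition reflects the sign of $i^{2\ell}$ for odd $\ell$. The invariance and existence arguments also extend to bases that do not consist of monomials. Shklyar's uniqueness and consistency theorems, which [6] quotes from [4], were neither used nor reproved.
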